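# A Covariance-Free Separation Bound for Testing Shape Differences in the Riemannian Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escobar and Harezlak compare groups of $p\times p$ positive definite matrices with a Riemannian Wilks' Lambda, under a normal model with an arbitrary tangent covariance. We study how much more power that model allows. We show that two Riemannian normal laws whose centers differ in shape, that is, after the determinant is normalized, are separated in total variation by an amount that does not depend on their positive definite covariances. No such bound holds in Euclidean space. For fixed $p$, one test therefore detects shape differences of order $n^{-1/2}$ uniformly over all covariances. We obtain the minimax rate for a larger class of symmetric laws. For $p\ge3$, the Riemannian Wilks' Lambda, tangent-space MANOVA and Fréchet ANOVA have no such guarantee. For two equal groups and local alternatives, the optimal test improves on the best test based on first and second moments by at most a universal multiple of $\kappa^2$ in sample size, where $\kappa$ is the condition number of the covariance. This order is attained for every fixed $p\ge3$. At bounded dispersion the sharp order is $\kappa$.

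## 1. Introduction

Functional connectomes are often compared across sites or populations as points of $\mathrm{SPD}_p$, the manifold of positive definite matrices with the affine-invariant metric. Escobar and Harezlak (2025) propose a version of Wilks' Lambda for this purpose. They argue that a test adapted to the manifold has more power than the Fréchet ANOVA of Dubey and Müller (2019). Their model is a Gaussian in the tangent space, carried to the manifold by the exponential map. Its covariance $\Gamma$ is unrestricted, because the data are far from isotropic. The sample covariance in their diagnostics has condition number $227$.

This paper asks how much power remains unused in that model. In Euclidean space little remains. Sample means and covariances are sufficient, and a large variance along a shift hides it from every test. Neither statement holds for shifts of shape on $\mathrm{SPD}_p$.

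The model is also known as a wrapped Gaussian. Chevallier et al. (2022) compute its density on symmetric spaces, and de Surrel et al. (2025) study its parametrization and maximum likelihood estimation on $\mathrm{SPD}_p$. It differs from the isotropic Gaussian of Said et al. (2018), for which the sample Fréchet mean maximizes the likelihood. Most inference on manifolds starts from that mean. Its limit law is due to Bhattacharya and Patrangenaru (2005), and Pal (2026) derives corrected Wald tests and their local power. Its finite-sample error bounds, recently sharpened by Boukhateb et al. (2026), grow with the variance of the data. Guarantees that ignore the size of the noise are familiar under elliptical symmetry (Tyler, 1987). We know of none that is uniform over tangent covariances.

We give such a guarantee, and we then find the order of the largest possible loss from using only means and covariances. The dimension is fixed in the asymptotic statements, as it is in those of Escobar and Harezlak. Our purpose is to locate the limits of their approach. The constants in the uniform guarantee are not suited to practical use.

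Section 2 gives the separation bound, the test and the minimax rate. Section 3 compares local powers, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. A Test Based on Geodesic Symmetry

### 2.1 The model

Let $p\ge2$ and $d=p(p+1)/2$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|$ for the operator norm, and $A^\circ$ for the traceless part of $A$. The letters $c$ and $K$ denote positive constants that may change from line to line. They are universal unless a dependence is indicated.

The Riemannian normal law $\mathrm{RiemN}(C,\Gamma)$ is the law of
$$X=C^{1/2}e^{R}C^{1/2},\tag{1}$$
where $R$ is a centered Gaussian symmetric matrix with positive definite covariance operator $\Gamma$. This is the form of the model used in the proofs of Escobar and Harezlak. The *shape distance*
$$\theta(C,C')=\big|\{\log(C^{-1/2}C'C^{-1/2})\}^\circ\big|$$
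is the geodesic distance after both matrices are rescaled to determinant one.

Only two properties of the Gaussian matter in this section.

**Definition 2.1.** For $L\ge10^3$, a law belongs to $\mathcal P_L$, with center $C$, if it has the form (1), $R$ and $-R$ have the same law, and for every orthogonal projection $\Pi\ne0,I$ there is $u>0$ with
$$\Pr\big(u\le|[R,\Pi]|\le Lu\big)\ge0.9.\tag{2}$$

Condition (2) says that each off-diagonal block of $R$ has a typical order of magnitude. That magnitude is arbitrary, and no moments are required.

Every Riemannian normal law lies in $\mathcal P_{1000}$. Indeed, a centered Gaussian vector $Y$ with $\mathbb E|Y|^2=1$ satisfies $\Pr(|Y|>10)\le0.01$ and
$$\Pr(|Y|<x)\le e\,\mathbb Ee^{-|Y|^2/x^2}\le e(1+2/x^2)^{-1/2}\le2x.$$
Hence
$$\Pr(0.01\le|Y|\le10)\ge0.97.\tag{3}$$

### 2.2 Test statistic and separation bound

The geodesic reflection about $M$ is $s_M(X)=MX^{-1}M$. A law in $\mathcal P_L$ is invariant under the reflection about its center. We estimate the center by the point about which the sample looks most symmetric.

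Define
$$h(x)=\frac x2\coth\frac x2,\qquad \psi(x)=\frac{h(x)-1}{x},$$
extended continuously at zero. If $R=U\operatorname{diag}(r_i)U^T$, write $r_{ij}=r_i-r_j$ and
$$S(R)=U\operatorname{diag}\Big(\sum_j\psi(r_{ij})\Big)U^T.$$
Let $\mathcal F$ consist of the sets $\{X:f(\log(QXQ^T))\in J\}$. Here $Q$ is invertible, $J$ is an interval, and $f(R)$ is either $\langle S(R),A\rangle$ with $A$ symmetric or $|[R,\Pi]|$ with $\Pi$ an orthogonal projection. Put
$$D(P,P')=\sup_{F\in\mathcal F}|P(F)-P'(F)|.$$

**Theorem 2.2 (Separation bound).** *Let $P\in\mathcal P_L$ have center $C$, and let $P'$ be any law invariant under $s_{C'}$. Then*
$$\mathrm{TV}(P,P')\ \ge\ \tfrac12D(P,s_{C'}P)\ \ge\ c\,p^{-6}\min\Big\{1,\frac{\theta(C,C')}{p^{3/2}\log L}\Big\}.$$
*In particular, for all positive definite $\Gamma$ and $\Gamma'$,*
$$\mathrm{TV}\big(\mathrm{RiemN}(C,\Gamma),\mathrm{RiemN}(C',\Gamma')\big)\ge c\,p^{-15/2}\min\{1,\theta(C,C')\}.$$

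The reason is easiest to see for a long, thin cloud around a geodesic. Moving the base point along the geodesic barely changes the law of the longitudinal coordinate. Geodesics diverge exponentially, however. The move therefore contracts the transverse coordinates on one side of the center and expands them on the other. Far from the center, the factor depends on neither the length nor the width of the cloud. Appendix A proves a version of this statement for arbitrary matrices.

Two restrictions are necessary. A change of determinant is hidden by a large independent variance along the identity. A change of shape is hidden if $\Gamma$ may be singular and the cloud lies exactly on the geodesic. Both cases reduce to a univariate normal shift.

### 2.3 Minimax separation

Consider $g$ independent samples. Group $l$ has $n_l$ independent observations from a law in $\mathcal P_L$ with center $C_l$. The law of $R$ may differ between groups. Let $n=\min_ln_l$, let $\hat P_l$ be the empirical law of group $l$, and set
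$$\tilde C_l\in\operatorname*{argmin}_MD(\hat P_l,s_M\hat P_l),\qquad \tilde\theta=\max_{l,l'}\theta(\tilde C_l,\tilde C_{l'}).$$

**Theorem 2.3.** *Fix $p\ge2$, $g\ge2$ and $\alpha\in(0,1/2)$. There is $K_1=K_1(p,g,\alpha)$ such that the following hold for every $L\ge10^4$.*

*(a) Let $n\ge K_1^2$, and reject when $\tilde\theta>K_1\log L/\sqrt n$. The rejection probability is at most $\alpha$ if all centers have the same shape. It is at least $1-\alpha$ if two centers have shape distance greater than $2K_1\log L/\sqrt n$.*

*(b) Consider any test that has level $\alpha$ whenever all groups share a law in $\mathcal P_L$. For every $\theta>0$ there are laws in $\mathcal P_L$, with one center at shape distance $\theta$ from the others, against which its power is at most $\alpha+24\sqrt n\,\theta/\log L$.*

For fixed $p$, $g$ and $\alpha$, the minimax separation therefore has order $\log L/\sqrt n$. With $L=10^4$, part (a) covers all Riemannian normal laws at once, with unknown and unequal covariances.

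## 3. Asymptotic Theory

### 3.1 Local power

We now fix $p$ and $\Gamma$ and take two groups of size $n$, with laws
$$\mathrm{RiemN}\big(e^{\pm tA/\sqrt{2n}},\Gamma\big),\qquad t>0,\quad |A|=1.\tag{4}$$
The null hypothesis is $t=0$. Write $\mathrm{ad}_R=[R,\cdot]$ and define
$$H=\mathbb E\,h(\mathrm{ad}_R),\qquad \mathbf s(R)=h(\mathrm{ad}_R)\Gamma^{-1}R+S(R).$$
The operator $H$ is the Hessian of half the Fréchet function, and $\mathbf s$ is the score for the center. Two quadratic forms govern the comparison:
$$\mathcal I(A)=\mathbb E\langle\mathbf s(R),A\rangle^2,\qquad \mathcal J(A)=\langle HA,\Gamma^{-1}HA\rangle.$$
The first is the Fisher information. The second is the information retained by the Fréchet mean.

Let $\epsilon_i=\pm1$ be the group labels, let $R_i=\log X_i$, and put
$$U_n=\frac1{\sqrt{2n}}\sum_i\epsilon_iR_i,\qquad V_n=\frac1{\sqrt{2n}}\sum_i\epsilon_iR_i\otimes R_i.$$
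We call a test *moment-based* if, under the null, its statistic equals $f(U_n,V_n)+o_P(1)$ for a continuous $f$ and has a limit law without atoms. It may be calibrated by a constant or by a fixed number of random relabelings.

To improve on such tests, let $\hat C$ be the pooled Fréchet mean. Put $\hat R_i=\log(\hat C^{-1/2}X_i\hat C^{-1/2})$, and let $\hat\Gamma$ be the covariance of these residuals. *Score MANOVA* applies the classical Wilks statistic $-2n\log\Lambda$ to the vectors
$$h(\mathrm{ad}_{\hat R_i})\hat\Gamma^{-1}\hat R_i+S(\hat R_i).$$

**Proposition 3.1.** *Consider tests of asymptotic level $\alpha$ against (4). Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.*

*(a) The largest limiting power is $\Phi(t\sqrt{\mathcal I(A)}-z)$.*

*(b) The largest limiting power of a moment-based test is $\Phi(t\sqrt{\mathcal J(A)}-z)$. The Riemannian Wilks' Lambda and tangent-space MANOVA, both unregularized, are moment-based. So is Fréchet ANOVA.*

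*(c) Score MANOVA and tangent-space MANOVA have non-central $\chi^2_d$ limits, with non-centralities $t^2\mathcal I(A)$ and $t^2\mathcal J(A)$.*

This is an application of standard local asymptotic theory. It identifies $\mathcal I(A)/\mathcal J(A)$ as a ratio of sample sizes needed for equal power.

### 3.2 Power comparison with moment-based tests

**Theorem 3.2.** *Let $\kappa$ denote the condition number of $\Gamma$.*

*(a) For every $p\ge2$, every positive definite $\Gamma$ and every symmetric $A$ that is not a multiple of $I$,*
$$1<\frac{\mathcal I(A)}{\mathcal J(A)}\le K\kappa\min\big\{\kappa,\ 1+\sqrt{p\|\Gamma\|}\big\}.$$

*(b) For every $p\ge3$ and $\kappa\ge1$ there are a $\Gamma$ with condition number $\kappa$ and a traceless $A$ with $|A|=1$ such that*
$$\mathcal I(A)\ge c_p,\qquad\mathcal J(A)\le K_p\,\kappa^{-2}.$$

*(c) For every $p\ge2$, $\gamma>0$ and $\kappa\ge1$ there are a $\Gamma$ with condition number $\kappa$ and $\|\Gamma\|=\gamma$, and a traceless $A$, such that $\mathcal I(A)/\mathcal J(A)\ge c_{p,\gamma}\,\kappa$.*

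Part (a) limits the improvement over the best moment-based test. Parts (b) and (c) give losses that every moment-based test suffers, including the Riemannian Wilks' Lambda.

In particular, fix $p\ge3$ and any $t$, however large. By (b), a suitable covariance holds the limiting power of all three tests of Escobar and Harezlak below any number exceeding $\alpha$. Once $t$ exceeds a constant depending only on $p$ and $\alpha$, the test of Theorem 2.3 has limiting power at least $1-\alpha$ against the same alternatives. Part (c) shows that an unbounded loss also occurs at small dispersion.

## 4. Discussion

Escobar and Harezlak argue that the specific geometry of $\mathrm{SPD}_p$ is a source of statistical power. In their own model this is true in a stronger sense than their test exhibits. Curvature prevents any positive definite covariance from hiding a change of shape. Means and covariances can miss almost all of this information, and Theorem 3.2 gives the order of the worst loss.

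There are several limitations. The powers of $p$ in Theorem 2.2 are unlikely to be optimal, and we have no efficient algorithm for $\tilde C_l$. Score MANOVA is explicit, but it needs more observations than the tangent dimension. We do not determine the sharp order in $\kappa$ for $p=2$ at unrestricted dispersion. Finally, the gains rely on symmetry in Section 2 and on normality in Section 3. Connectomes satisfy these assumptions only approximately.

## Appendix A. The shift in logarithmic coordinates

The function $h$ is even, with $\max(1,|x|/2)\le h(x)\le1+|x|/2$ and $|h'|\le1/2$. The function $\psi$ is odd, with $|\psi|<1/2$ and $0<\psi'\le1/12$. The functions $\psi(x)h(x)/x$ and $|\psi(x)|+\sqrt{\psi'(x)}$ are continuous and positive, with positive limits at infinity. Both are therefore bounded below by a positive constant.

For symmetric $A$, let $\tau_t(X)=e^{tA/2}Xe^{tA/2}$ and $R_t=\log\tau_t(e^R)$. Matrix entries below refer to an orthonormal eigenbasis of the current $R_t$. In that basis $F(\mathrm{ad}_R)$ multiplies entry $(i,j)$ by $F(r_{ij})$. The divided-difference formula for derivatives of matrix functions (Bhatia, 1997, Chapter V) gives
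$$\dot R_t=Z(R_t),\qquad Z(R)=h(\mathrm{ad}_R)A.$$
It also shows that the derivative of $R\mapsto F(\mathrm{ad}_R)M$ in direction $E$ has entries
$$\sum_k\frac{F(r_{ij})-F(r_{kj})}{r_{ik}}E_{ik}M_{kj}+\sum_k\frac{F(r_{ik})-F(r_{ij})}{r_{kj}}M_{ik}E_{kj}.\tag{5}$$
Quotients with zero denominator are read as limits.

Let $Z'[E]$ be (5) with $F=h$ and $M=A$, for any square matrix $E$. Split $A=A_{\rm diag}+A_{\rm off}$ in the eigenbasis. Let $N_0$ be the self-adjoint operator that multiplies entry $(i,j)$ by $\psi(r_{ij})(A_{ii}-A_{jj})$. In (5), $A_{\rm diag}$ contributes $-N_0E$, and every quotient is at most $1/2$ in absolute value. Hence
$$|Z'[E]+N_0E|\le|A_{\rm off}|\,|E|.\tag{6}$$

Put
$$b(R)=\langle S(R),A\rangle=\sum_{i<j}\psi(r_{ij})(A_{ii}-A_{jj}).$$
As an operator on symmetric matrices, $Z'$ satisfies
$$\operatorname{tr}Z'=-b(R),\qquad|\operatorname{tr}(Z'^2)|\le p|A^\circ|^2.\tag{7}$$
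The first identity holds because $A_{\rm off}$ contributes nothing to the trace. For the second, (5) bounds $|Z'[E]|^2$, when $E$ is the $(k,m)$ matrix unit, by half the sum of the squared norms of rows $k$ and $m$ of $A$. Summing bounds the squared Hilbert–Schmidt norm of $Z'$ by $p|A|^2$. Replacing $A$ by $A^\circ$ does not change $Z'$.

**Lemma A.1.** *Let $|A|=1$. Then $|b|\le p^{3/2}/2$ and*
$$\frac{d}{dt}b(R_t)\ge\sum_{i<j}\psi'(r_{ij})(A_{ii}-A_{jj})^2+c\,|A_{\rm off}|^2.$$

*Proof.* The first bound follows from Cauchy–Schwarz and $\sum_{i<j}(A_{ii}-A_{jj})^2\le p$.

The map $S$ is smooth, since it is the gradient of $\frac12\operatorname{tr}w(\mathrm{ad}_R)$ with $w'=\psi$. By continuity we may assume that the eigenvalues are distinct. Write $\sigma_i=\sum_m\psi(r_{im})$. Differentiating the eigenvalues and eigenvectors gives
$$\frac{d}{dt}b(R_t)=\sum_{i<j}\psi'(r_{ij})(A_{ii}-A_{jj})^2+\sum_{i\ne j}\frac{\sigma_i-\sigma_j}{r_{ij}}h(r_{ij})A_{ij}^2.$$
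If $r_i>r_j$, every term of $\sigma_i-\sigma_j=\sum_m\{\psi(r_{im})-\psi(r_{jm})\}$ is positive. The terms $m=i,j$ sum to $2\psi(r_{ij})$. The coefficient of $A_{ij}^2$ is thus at least $2\psi(r_{ij})h(r_{ij})/r_{ij}\ge c$. ∎

The next lemma is the main step. Along every orbit, either $b$ increases appreciably or an off-diagonal block changes exponentially. The use of a monotone spectral quantity is familiar from double-bracket flows (Brockett, 1991). The use of an indefinite quadratic form to detect hyperbolicity follows Lewowicz (1980).

**Lemma A.2.** *Let $A$ be traceless with $|A|=1$. Let $\Pi$ be its spectral projection onto the eigenvalues above a largest gap between consecutive eigenvalues, and put $B_t=[R_t,\Pi]$. There are $\mu=c_1p^{-3/2}$ and $\eta=c_2p^{-9/2}$, with $c_1,c_2>0$ universal, such that for every $R$ and $t>0$ at least one of the following holds:*
$$b(R_t)-b(R_{-t})>\eta,\qquad\max\{|B_t|,|B_{-t}|\}\ge e^{\mu t/8-1}|B_0|.$$

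*Proof.* We may assume $B_0\ne0$. Let $v(t)\ge0$ be defined by $v(t)^2=\frac d{dt}b(R_t)$. Lemma A.1 gives
$$|A_{\rm off}|\le Kv,\qquad\sqrt{\psi'(r_{ij})}\,|A_{ii}-A_{jj}|\le v.\tag{8}$$

*Step 1: a linear equation for $B$.* Substitute $E_{ik}=r_{ik}\Pi_{ik}$ in (5). Since $[A,\Pi]=0$, this gives $Z'[B]=[Z,\Pi]=\dot B$. By (6) and (8),
$$|\dot B+N_0B|\le Kv|B|.\tag{9}$$
Equation (6) also gives $|\dot B|\le2|B|$, so $B_t$ never vanishes.

The eigenvalues of $A$ have range at least $2/\sqrt p$, so the largest gap is at least $2p^{-3/2}$. Since $B$ is block off-diagonal with respect to $\Pi$,
$$2p^{-3/2}|B|\le|[A,B]|\le|[A_{\rm diag},B]|+Kv|B|\le K|N_0B|+Kv|B|.$$
The last step uses $|\psi|+\sqrt{\psi'}\ge c$ and (8). For a small enough $c_1\le1/4$ we obtain
$$|N_0B|^2\ge(\mu^2-Kv)|B|^2.\tag{10}$$

*Step 2: a Riccati inequality.* The operator $N=\psi(\mathrm{ad}_{R_t})\,\mathrm{ad}_A$ is smooth in $t$. It satisfies $\|N\|,\|N_0\|\le1$ and $\|N-N_0\|\le|A_{\rm off}|\le Kv$.

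We claim that $\|\dot N\|\le Kv$. Apply (5) with $F=\psi$ and $E=Z$. The diagonal of $Z$ contributes $\psi'(r_{ij})(A_{ii}-A_{jj})M_{ij}$, which (8) controls. An off-diagonal entry $Z_{ik}=h(r_{ik})A_{ik}$ contributes $A_{ik}M_{kj}$ with a coefficient of absolute value at most
$$\min\{1/12,\,1/|r_{ik}|\}\,(1+|r_{ik}|/2)\le1.$$
The second sum in (5) is bounded in the same way. The off-diagonal terms thus have total norm at most $2|A_{\rm off}||M|$, which proves the claim.

Put $y=\log|B|$ and $q=-\langle B,NB\rangle/|B|^2$. By (9) and the bounds on $N$,
$$-\frac d{dt}\langle B,NB\rangle\ge2|N_0B|^2-Kv|B|^2.$$
Together with (9) and (10), this gives a universal $K_0$ for which
$$|\dot y-q|\le K_0v,\qquad\dot q\ge2\mu^2-2q^2-K_0v.\tag{11}$$

*Step 3: integration.* Set $\eta=\mu^3/(2K_0^2)$ and $\omega=K_0^2v^2/(2\mu^2)$, so that $K_0v\le\mu^2/2+\omega$. If the first alternative of the lemma fails, then $\int_{-t}^t\omega\le\mu/4$. The system (11) is unchanged by reversing time and changing the sign of $q$. We may therefore assume $q(0)\ge0$.

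Let $\bar q$ be $q$ truncated to $[-\mu/2,\mu/2]$. By (11), almost everywhere,
$$\dot{\bar q}\ge\mu^2\,\mathbf 1\{|q|<\mu/2\}-\omega.$$
It follows that $q\ge-\mu/4$ on $[0,t]$. If $q$ has reached $\mu/2$ by time $u\le t$, then $q(u)\ge\mu/4$. If it has not, then $q(u)\ge\mu^2u-\mu/4$. In both cases $q(u)\ge\mu/4$ once $u\ge1/(2\mu)$. Since $\mu\le1/4$,
$$y(t)-y(0)\ge\Big(\frac{\mu t}4-\frac14\Big)-\Big(\frac{\mu^2t}2+\frac\mu4\Big)\ge\frac{\mu t}8-1.\qquad∎$$

## Appendix B. Proofs for Section 2

### Proof of Theorem 2.2

The class $\mathcal F$ is invariant under congruences. It is also invariant under inversion, because $S$ is odd and $|[R,\Pi]|$ is even in $R$. Thus $D$ is invariant under congruences and reflections. Each set in $\mathcal F$ is unchanged by rescaling $X$.

Since $s_{C'}P'=P'$, the triangle inequality gives $D(P,s_{C'}P)\le2\,\mathrm{TV}(P,P')$. For the second inequality, apply a congruence so that $C=I$, and assume $\theta=\theta(C,C')>0$. Then $C'$ is a multiple of $e^{\theta A}$, with $A$ traceless and $|A|=1$.

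First take $t\ge T:=8(2+\log L)/\mu$, and put $\Delta=D(P,\tau_tP)=D(P,\tau_{-t}P)$. Choose $u$ in (2) for the projection of Lemma A.2. With probability at least $0.7-2\Delta$, all of $|B_{-t}|$, $|B_0|$ and $|B_t|$ lie in $[u,Lu]$. On that event the second alternative of Lemma A.2 is impossible, so $b(R_t)-b(R_{-t})>\eta$.

This increment is nonnegative. The sublevel sets of $b$ belong to $\mathcal F$, and its range has length at most $p^{3/2}$. The mean of the increment is therefore at most $2p^{3/2}\Delta$. Markov's inequality gives $0.7-2\Delta\le2p^{3/2}\Delta/\eta$, and hence
$$D(P,\tau_tP)\ge c\,p^{-6}\qquad\text{for all }t\ge T.$$

Now $s_IP=P$, and $s_{C'}\circ s_I$ equals $\tau_{2\theta}$ up to a scalar. With $m=\lceil T/(2\theta)\rceil$, invariance and the triangle inequality give
$$c\,p^{-6}\le D(P,\tau_{2m\theta}P)\le m\,D(P,\tau_{2\theta}P)=m\,D(P,s_{C'}P).$$
Since $T\le Kp^{3/2}\log L$, the theorem follows. ∎

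### Proof of Theorem 2.3(a)

Through the spectral decomposition, $\mathcal F$ is a definable family in the real field with exponentiation. That structure is o-minimal (Wilkie, 1996). Definable families in an o-minimal structure have finite Vapnik–Chervonenkis dimension (Laskowski, 1992). If $P_l$ is the law of group $l$, it follows that $\mathbb E\,D(\hat P_l,P_l)\le K_p/\sqrt n$ (Devroye and Lugosi, 2001, Chapters 3–4).

The criterion defining $\tilde C_l$ takes finitely many values, so its minimum is attained. Definable choice supplies a measurable minimizer (van den Dries, 1998, Chapter 6).

With probability at least $1-\alpha$, every group has $D(\hat P_l,P_l)\le\delta:=gK_p/(\alpha\sqrt n)$. On that event,
$$D(P_l,s_{\tilde C_l}P_l)\le2\delta+D(\hat P_l,s_{\tilde C_l}\hat P_l)\le2\delta+D(\hat P_l,s_{C_l}\hat P_l)\le4\delta.$$
If $K_1$ is large enough and $n\ge K_1^2$, Theorem 2.2 now gives $\theta(\tilde C_l,C_l)\le K_1\log L/(2\sqrt n)$ for all $l$. Both claims follow from the triangle inequality. ∎

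### Proof of Theorem 2.3(b)

Let $A$ be the normalized traceless part of $\operatorname{diag}(1,0,\dots,0)$. Its two eigenvalues differ by $\lambda\le\sqrt2$. Decompose the symmetric matrices orthogonally as $\mathbb RA\oplus\mathcal V_1\oplus\mathcal V_0$, where $\mathcal V_1$ is the off-diagonal part of the first row and column. Put $\ell=\frac16\log(L/1000)\ge\frac1{24}\log L$. Let $P_\varepsilon$ be the law of $e^R$, where
$$R=xA+\varepsilon e^{\zeta}G_1+\varepsilon G_0.\tag{12}$$
Here $x,\zeta\sim N(0,\ell^2)$, each $G_j$ is standard Gaussian on $\mathcal V_j$, and all four are independent.

Given $\zeta$, each $[R,\Pi]$ with $\Pi\ne0,I$ is a nonzero centered Gaussian. Its root mean square is within a factor $e^{|\zeta|}$ of the value at $\zeta=0$. Since $\Pr(|\zeta|\le3\ell)>0.99$, (3) shows that $P_\varepsilon\in\mathcal P_L$. The law $\tau_\theta P_\varepsilon$ also lies in $\mathcal P_L$, with center $e^{\theta A}$.

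The map $R\mapsto R_\theta$ sends $xA$ to $(x+\theta)A$. Along this orbit $A_{\rm off}=0$, so $Z'=-N_0$. The derivative of the map at $xA$ is thus the identity on $\mathbb RA\oplus\mathcal V_0$. It multiplies $\mathcal V_1$ by $e^{-a(x)}$, where
$$a(x)=\int_0^\theta\lambda\,\psi(\lambda(x+u))\,du,\qquad|a(x)|\le\theta.$$

Set $\zeta'=\zeta-a(x)$, and define $x',G_1',G_0'$ by writing $R_\theta$ in the form (12) with primed variables. The map from unprimed to primed variables is a diffeomorphism. Both it and its inverse extend smoothly to $\varepsilon=0$, where the map is
$$(x,\zeta,G_1,G_0)\mapsto(x+\theta,\ \zeta-a(x),\ G_1,\ G_0).$$
By Scheffé's lemma, the law of the primed variables converges in total variation as $\varepsilon\to0$. The Kullback–Leibler divergence of the limit from the original law is $\{\theta^2+\mathbb Ea(x)^2\}/(2\ell^2)\le\theta^2/\ell^2$.

Data processing and Pinsker's inequality give
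$$\limsup_{\varepsilon\to0}\mathrm{TV}\big(P_\varepsilon^{\otimes n},(\tau_\theta P_\varepsilon)^{\otimes n}\big)\le\frac{\sqrt n\,\theta}{\sqrt2\,\ell}<\frac{24\sqrt n\,\theta}{\log L}.$$
Give a smallest group the law $\tau_\theta P_\varepsilon$, give the other groups $P_\varepsilon$, and take $\varepsilon$ small. ∎

## Appendix C. Proofs for the asymptotic theory

Let $R\sim N(0,\Gamma)$. By the continuity equation and (7), the score of the law of $R_t$ at $t=0$ is
$$\langle\Gamma^{-1}R,Z\rangle-\operatorname{tr}Z'=\langle\mathbf s(R),A\rangle.$$
It is odd in $R$ and has polynomial growth. Gaussian integration by parts (Nualart, 2006, Section 1.3) gives
$$\mathbb E[R\,\langle\mathbf s(R),A\rangle]=\mathbb EZ=HA,\qquad\mathcal I(A)=\mathbb E\langle Z,\Gamma^{-1}Z\rangle+\mathbb E\operatorname{tr}(Z'^2).\tag{13}$$

The maps $\tau_t$ form a group, so the information does not depend on $t$. The densities are smooth and positive. The family is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6), and $\mathrm{TV}(P,\tau_tP)\le|t|\sqrt{\mathcal I(A)}/2$ for $P=\mathrm{RiemN}(I,\Gamma)$. Theorem 2.2 then implies
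$$\mathcal I(A)\ge c_p|A|^2\quad\text{for every traceless }A\text{ and every }\Gamma.\tag{14}$$

### Proof of Proposition 3.1

Put $Y_n=(2n)^{-1/2}\sum_i\epsilon_i\mathbf s(R_i)$. Under the null, the log likelihood ratio of (4) is
$$t\langle Y_n,A\rangle-t^2\mathcal I(A)/2+o_P(1).$$
Part (a) follows from the Neyman–Pearson lemma.

Under the null, $(Y_n,U_n,V_n)$ is asymptotically Gaussian. By parity, $V_n$ is uncorrelated with the other two. The sign vectors of random relabelings are asymptotically orthogonal to each other and to $\epsilon$. The relabeled triples therefore have independent limits.

By Le Cam's third lemma and (13), the alternative shifts the limit of $U_n$ by $tHA$. It leaves the limits of $V_n$ and of the relabeled triples unchanged. Ties have probability zero in the limit. A moment-based test thus converges to a randomized test of $N(0,\Gamma)$ against $N(tHA,\Gamma)$. This gives the bound in (b), which the statistic $\langle U_n,\Gamma^{-1}HA\rangle$ attains.

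The group Fréchet means satisfy $\log\hat C_l=H^{-1}\bar R_l+o_P(n^{-1/2})$ under the null, and likewise for the pooled mean (Bhattacharya and Patrangenaru, 2005). The within-group scatter divided by $2n$ tends to $\Gamma$. The Riemannian Wilks' Lambda $\Lambda^*$ therefore satisfies
$$-2n\log\Lambda^*=\langle H^{-1}U_n,\Gamma^{-1}H^{-1}U_n\rangle+o_P(1).$$
Escobar and Harezlak take $H$ to be the identity at this step. It is not, because $h(x)>1$ for $x\neq0$, so we do not use their null limit.

The group and pooled Fréchet variances equal the corresponding averages of $|R_i|^2$ up to $O_P(1/n)$. The Fréchet ANOVA statistic is therefore $(\operatorname{tr}V_n)^2/(2\operatorname{tr}\Gamma^2)+o_P(1)$.

It remains to treat the two MANOVA statistics. Let $\xi_i$ be the estimated score vector minus $\mathbf s(R_i)$. The score is continuous in the center and covariance, and locally dominated by a polynomial in $|R_i|$. Hence $n^{-1}\sum_i|\xi_i|^2\to0$ in probability under the null.

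The estimates $\hat C$ and $\hat\Gamma$ do not depend on the labels. Given the unordered sample, the labels are a uniform balanced assignment. The conditional mean square of $(2n)^{-1/2}\sum_i\epsilon_i\xi_i$ is thus at most $(2n-1)^{-1}\sum_i|\xi_i|^2$. Score MANOVA therefore equals $\langle Y_n,\operatorname{Cov}(\mathbf s)^{-1}Y_n\rangle+o_P(1)$. The covariance is invertible by (13), since $H$ is positive definite.

The same argument applied to $\hat R_i-R_i$ shows that tangent-space MANOVA equals $\langle U_n,\Gamma^{-1}U_n\rangle+o_P(1)$. This completes (b), and Le Cam's third lemma gives (c). ∎

### Proof of Theorem 3.2

*Part (a).* By (13), $\mathcal J(A)$ is the variance of the projection of the score onto linear functions of $R$. Thus $\mathcal J(A)\le\mathcal I(A)$, with equality only if the score is linear. On the line $R=xA$ the score equals $x\langle\Gamma^{-1}A,A\rangle+b(xA)$. The second term is bounded and not identically zero, so the inequality is strict.

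For the upper bound, normalize $|A^\circ|=1$ and put $a=|A-A^\circ|$. Let $\gamma_-$ and $\gamma_+$ be the extreme eigenvalues of $\Gamma$. Define
$$Z_0=h(\mathrm{ad}_R)A^\circ,\qquad m_1=\mathbb E\langle A^\circ,Z_0\rangle\ge1,\qquad m_2=\mathbb E|Z_0|^2.$$
The matrix $Z_0$ is traceless, and
$$\max\{1,|[R,A]|/2\}\le|Z_0|\le1+|[R,A]|/2.\tag{15}$$
A standard Gaussian symmetric matrix $G$ has $\mathbb E|[G,A]|^2=p$. Hence $m_2\ge\max\{1,p\gamma_-/4\}$. Equations (7) and (13) now give
$$\mathcal I(A)\le\frac{5(m_2+a^2)}{\gamma_-},\qquad\mathcal J(A)\ge\frac{m_1^2+a^2}{\gamma_+}.$$
Since $m_2\ge m_1^2$, the ratio is at most $5\kappa\,m_2/m_1^2$.

The first and second moments of the norm of a Gaussian vector are comparable, so (15) gives $m_2\le K(\mathbb E|Z_0|)^2$. The bound $h(x)\le1+|x|/2$ gives $|Z_0|^2\le(1+\|R\|)\langle A^\circ,Z_0\rangle$. Also $\mathbb E\|R\|\le\sqrt{\gamma_+}\,\mathbb E\|G\|\le K\sqrt{p\gamma_+}$. By Cauchy–Schwarz,
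$$m_2\le K(1+\sqrt{p\gamma_+})\,m_1.$$
Since $m_1\ge1$, this implies $m_2/m_1^2\le K(1+\sqrt{p\gamma_+})$. It also implies $m_2/m_1^2\le K(1+p\gamma_+)/m_2\le K\kappa$.

*Part (b).* Let $\mathcal V$ be the three-dimensional space of matrices
$$M(x)=\left[\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix}\oplus\frac{x_1}2I_{p-2}\right]+x_3I.$$
Let $\Gamma$ equal $\kappa^2$ on $\mathcal V$ and $\kappa$ on $\mathcal V^\perp$. Then $R=\kappa M(x)+\sqrt\kappa\,G$, where $M(x)$ and $G$ are independent standard Gaussians on these two spaces. Let $\Pi$ be the projection onto the first two coordinates. It commutes with $M(x)$, so $|[R,\Pi]|\le\sqrt\kappa\,|G|$.

Put $\rho=(x_1^2+x_2^2)^{1/2}$. The spectra of the two blocks of $M(x)$ are at distance at least $\rho/2$. Hence $\Pi=f(\kappa M(x))$ for a real function $f$ with Lipschitz constant $2/(\kappa\rho)$. On symmetric matrices, $f$ has the same Lipschitz constant in the Frobenius norm. Since $f(R)$ commutes with $R$,
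$$\langle\Pi,|\mathrm{ad}_R|\Pi\rangle=\langle\Pi-f(R),|\mathrm{ad}_R|\Pi\rangle\le\frac{2\sqrt\kappa\,|G|}{\kappa\rho}\,|[R,\Pi]|\le\frac{2|G|^2}\rho.$$
Here $|\mathrm{ad}_R|$ is the absolute value of the operator. The vector $(x_1,x_2)$ is a nondegenerate planar Gaussian, so $\mathbb E\rho^{-1}<\infty$. Thus $\langle\Pi^\circ,H\Pi^\circ\rangle\le K_p$ for every $\kappa$.

Let $E\in\mathcal V$ be the normalized traceless part of $M(1,0,0)$. We have $\langle M(1,0,0),\Pi^\circ\rangle=-(p-2)/p\ne0$. The operator $H$ is self-adjoint and fixes $I$, so $H^{-1}E$ is traceless. By Cauchy–Schwarz,
$$|H^{-1}E|\ge\langle E,H^{-1}E\rangle\ge\frac{\langle E,\Pi^\circ\rangle^2}{\langle\Pi^\circ,H\Pi^\circ\rangle}\ge c_p.$$
For $A=H^{-1}E/|H^{-1}E|$ we obtain $\mathcal J(A)=\kappa^{-2}|H^{-1}E|^{-2}\le K_p\kappa^{-2}$. The bound $\mathcal I(A)\ge c_p$ is (14).

*Part (c).* Use the standard basis, with matrix units $E_{ij}$. Let $\Gamma$ equal $\gamma/\kappa$ on $E_{11}$ and $\gamma$ on its orthogonal complement. Take $A=E_{12}+E_{21}$.

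The law of $R$ is invariant under conjugation by diagonal sign matrices, so $HA$ is a multiple of $A$. Since $\|H\|\le1+\mathbb E\|R\|$, we have $\mathcal J(A)\le K_{p,\gamma}$. By (7) and (13),
$$\mathcal I(A)\ge\frac\kappa\gamma\,\mathbb EZ_{11}^2-2p.$$

The expectation is a continuous function of $1/\kappa\in[0,1]$. If $R$ is supported on the first $2\times2$ block and $R_{11}=0$, the expansion $h(x)=1+x^2/12+O(x^4)$ gives
$$Z_{11}=R_{12}R_{22}/6+O(|R|^4).$$
The continuous function $Z_{11}$ therefore does not vanish identically on $\{R_{11}=0\}$. The expectation is then positive on all of $[0,1]$, and so it is bounded below. Hence $\mathcal I(A)\ge c_{p,\gamma}\kappa-2p$. Together with $\mathcal I(A)\ge\mathcal J(A)$, this proves (c). ∎

## References

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.* 33, 1225–1259.

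Boukhateb, Y., Brunel, V.-E. and Stromme, A. J. (2026). Geometry and barycenters in large CAT(κ) spaces. arXiv:2610.17909.

Brockett, R. W. (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.* 146, 79–91.

Chevallier, E., Li, D., Lu, Y. and Dunson, D. (2022). Exponential-wrapped distributions on symmetric spaces. *SIAM J. Math. Data Sci.* 4, 1347–1368.

de Surrel, T., Lotte, F., Chevallier, S. and Yger, F. (2025). Wrapped Gaussian on the manifold of symmetric positive definite matrices. *Proc. ICML*.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Dubey, P. and Müller, H.-G. (2019). Fréchet analysis of variance for random objects. *Biometrika* 106, 803–821.

Escobar, N. and Harezlak, J. (2025). A Riemannian generalization of Wilks' Lambda for testing differences among brain connectomes. arXiv:2511.09431.

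Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 377–384.

Lewowicz, J. (1980). Lyapunov functions and topological stability. *J. Differential Equations* 38, 192–209.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Pal, S. (2026). Moving-basepoint central limit theorems and corrected Wald tests on manifolds. arXiv:2611.39130.

Said, S., Hajri, H., Bombrun, L. and Vemuri, B. C. (2018). Gaussian distributions on Riemannian symmetric spaces: statistical learning with structured covariance matrices. *IEEE Trans. Inform. Theory* 64, 752–772.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

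Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1051–1094.
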